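# Well-conditioned parametrized systems with no globally well-posed Galerkin reduced-order model: application to offline and on-the-fly optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct symmetric, uniformly well-conditioned, parametrized linear systems for which every Galerkin reduced-order model with a parameter-independent basis is singular at some parameter value. The number of unknowns $N$ can be arbitrarily large, and the statement covers all bases of size $1,\dots,N-1$, so no choice of snapshots or enrichment helps. The first example is an explicit mass–spring network with one parameter and four affine terms. Once a load parameter is added, its Kolmogorov widths decay superexponentially and its objective is strongly convex, yet every such reduced objective is unbounded below. The second example is a matrix polynomial in one parameter with condition number arbitrarily close to one. Hence the invertibility of the reduced Jacobian on the whole parameter domain, which Wen and Zahr assume in their convergence theory for on-the-fly hyperreduction, cannot in general be secured by choosing the basis well. Two positive results for symmetric Jacobians delimit the obstruction. With two affine terms and a connected parameter domain, any basis can be stabilized by at most quadrupling its size. With any parameter dependence, a modified trust-region method that stabilizes the model only at the current center is globally convergent, in the first-order sense, under regularity and stability assumptions on the unreduced problem alone.

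## 1. Introduction

Optimization problems governed by large systems of equations require many solves of those systems, and projection-based reduced-order models (ROMs) are a standard way to lower the cost. A ROM needs a basis that approximates the solutions of interest, and its projected equations must be solvable. For uniformly coercive problems solvability is automatic, and greedy Galerkin models inherit polynomial or exponential-type decay of the Kolmogorov widths [1]. For indefinite problems, such as incompressible flow or forced vibration, the projection can be singular even though the original system is well conditioned.

ROMs enter optimization in two ways. Offline/online methods train one basis and use it on the entire parameter domain [2]. On-the-fly methods rebuild the basis along the optimization path [3]. Wen and Zahr [4] combined the second approach with the empirical quadrature procedure (EQP) [5] and the trust-region theory of [6]. They proved global convergence of the resulting EQP/TR method and later extended it to side constraints [7]. Their theorem assumes that the reduced Jacobian is invertible for every basis and every parameter. For a linear system this forces the symmetric part of the Jacobian to be definite. The natural way to improve the theorem is to enrich the bases that the method actually uses until they satisfy the assumption. We ask whether this can always be done.

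Earlier work gives reasons to expect so. Supremizer enrichment was studied for noncoercive problems in [8]. For Stokes problems with an affine decomposition, it gives stability at all parameters with a basis whose size does not depend on the mesh [9]; see [10] for a comparison of stabilization techniques. Dahmen, Plesken and Welper [11] obtain rate-optimal models for a broad class of inf-sup stable problems, but with different trial and test spaces. For a single self-adjoint operator, badly chosen subspaces produce spurious eigenvalues in gaps of the essential spectrum [12], while subspaces that respect the spectral splitting do not [13]. The failures in this literature concern particular bases. We know of no earlier uniformly well-conditioned family, with a fixed number of parameters and a connected parameter domain, in which all bases fail for arbitrarily large $N$.

The main contribution of this work is such a family. It draws on a fact from outside model reduction: a few large matrices can be far from having a common reducing subspace. This goes back to von Neumann [14] and Herrero and Szarek [15], and its relevance to finite sections is discussed in [16]. For the explicit example we use the argument by which Lubotzky and Zelmanov constructed dimension expanders [17]. Our results are:

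(i) a one-parameter symmetric system with four affine terms and a condition number bounded independently of $N$, for which every Galerkin model of size $0<n<N$ is singular somewhere (Theorem 1);

(ii) a strongly convex two-parameter optimization problem for which two small bases give superexponential accuracy, while every single basis of size $0<n<N$ gives an objective that is unbounded below (Corollary 1);

(iii) a version of (i), with more terms, whose condition number is arbitrarily close to one and whose Galerkin models are also nearly singular at most parameters (Theorem 2);

(iv) for symmetric Jacobians, a stabilization theorem for two affine terms (Theorem 3) and a convergence theorem for a modified EQP/TR method that assumes nothing about the reduced models (Theorem 4).

The examples are discrete systems of the kind admitted in [4]. We do not claim that they arise from a partial differential equation on a Euclidean mesh.

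Section 2 fixes notation and recalls the stability assumption. Section 3 states the lower bounds and the two-term result, which are proved in the appendices. Section 4 treats the trust-region method, and Section 5 lists the cases left open.

## 2. Problem formulation

This section introduces the unreduced problem (Section 2.1), its Galerkin projection (Section 2.2), and the parts of the EQP/TR method that we need (Section 2.3). Norms are Euclidean or spectral unless marked otherwise, and $\sigma_{\min}$ is the smallest singular value.

### 2.1. Governing equations and optimization problem

The high-dimensional model (HDM) and the quantity of interest are sums of element contributions,
$$
r(u,\mu)=\sum_{e=1}^{N_{\mathtt e}} r_e(u,\mu)=0,\qquad j(u,\mu)=\sum_{e=1}^{N_{\mathtt e}} j_e(u,\mu),
$$
with state $u\in\mathbb R^N$ and parameter $\mu\in\mathcal D\subset\mathbb R^{N_\mu}$. We write $u^\star(\mu)$ for the solution and $A(\mu)=\partial_u r(u^\star(\mu),\mu)$ for the Jacobian. The adjoint is $\lambda^\star=A^{-T}\partial_u j^T$. The goal is to minimize $f(\mu)=j(u^\star(\mu),\mu)$.

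Our examples are linear: $r(u,\mu)=A(\mu)u-b(\mu)$. We say that $A$ has *$Q$ affine terms* if $A(\mu)=\sum_{q=1}^Q\theta_q(\mu)A_q$ with fixed matrices $A_q$ and continuous real functions $\theta_q$.

### 2.2. Projection-based model reduction

A *basis of size $n$* is a matrix $\Phi\in\mathbb R^{N\times n}$ with orthonormal columns. The Galerkin ROM is $\Phi^Tr(\Phi\hat y,\mu)=0$, with state $\hat u_\Phi=\Phi\hat y$ and objective $\hat f_\Phi(\mu)=j(\hat u_\Phi(\mu),\mu)$. In the linear case its matrix is
$$
\hat A_\Phi(\mu)=\Phi^TA(\mu)\Phi,
$$
and $\hat u_\Phi,\hat f_\Phi$ are defined wherever this matrix is invertible. Invertibility depends only on $\operatorname{Ran}\Phi$, so orthonormality is no restriction.

### 2.3. Hyperreduction and the trust-region method

Given weights $\rho\ge0$, the hyperreduced residual and quantity of interest are
$$
\tilde r(y,\mu)=\sum_e\rho_e\Phi^Tr_e(\Phi y,\mu),\qquad \tilde j(y,\mu)=\sum_e\rho_ej_e(\Phi y,\mu).
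$$
They define an objective $\tilde f$ as above. The choice $\rho=\mathbf 1$ recovers the Galerkin ROM.

At a center $\mu_k$ with radius $\Delta_k$, EQP/TR [4, Algorithm 2] builds a basis from $u^\star(\mu_k)$, $\lambda^\star(\mu_k)$ and, optionally, further snapshots. It then minimizes $\sum_e\rho_e$ subject to linear constraints. These bound, in the maximum norm, the differences between the weighted and unweighted primal residual, adjoint residual and gradient, all evaluated at the reduced solutions at $\mu_k$. The respective tolerances satisfy
$$
\delta_{\mathtt{rp}},\ \delta_{\mathtt{ra}},\ \delta_{\mathtt{ga}}\le\kappa\min\{\|\nabla m_k(\mu_k)\|,\Delta_k\} \tag{1}
$$
for a fixed $\kappa>0$. Further constraints, such as one on the volume, may be added, and $\rho=\mathbf 1$ is always feasible. The model $m_k$ is the second-order Taylor polynomial of $\tilde f$ at $\mu_k$. Steps achieve a fraction of the Cauchy decrease and are judged by the ratio of actual to predicted reduction.

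Assumption (AR8) of [4], applied to a linear system with $\rho=\mathbf 1$, requires of every basis that
$$
\hat A_\Phi(\mu)\ \text{ is invertible for all }\mu\in\mathcal D. \tag{2}
$$
An offline/online method needs (2) as well, for the one basis it uses.

**Remark 1.** For $n=1$, requiring (2) of every basis means $v^TA(\mu)v\ne0$ for all $v\neq0$, so the symmetric part of $A(\mu)$ is definite. This fails for a Taylor–Hood discretization of incompressible flow, where a pure pressure vector gives $v^TAv=0$. The useful question is therefore whether *some* small basis containing the snapshots satisfies (2).

## 3. Lower bounds for parameter-independent bases

This section shows that (2) can force $n=N$. We give an explicit example (Section 3.1), draw its consequences for optimization (Section 3.2), and show that good conditioning does not help (Section 3.3). We then show that two symmetric affine terms cannot produce the effect (Section 3.4).

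### 3.1. A mass–spring network

Let $p$ be an odd prime. Place a unit mass, with one scalar displacement, at each of the $p+1$ points of $\mathbb F_p\cup\{\infty\}$. Consider the involutions
$$
\pi_0(x)=1/x,\qquad \pi_+(x)=1-x,\qquad \pi_-(x)=-1-x,
$$
with permutation matrices $S_0,S_+,S_-$. Each $S_i$ is symmetric with $S_i^2=I$, and $I-S_i$ is the stiffness matrix of unit springs joining each $x$ to $\pi_i(x)$. Every mass carries at most three springs. We remove the rigid translation by restricting all matrices to displacements with zero sum, and we identify that space isometrically with $\mathbb R^N$, $N=p$.

Give the three spring families stiffnesses $k_i\ge0$ with $k_0+k_++k_-=1$, and drive the network at frequency $\omega$. With $z=1-\omega^2$, the system matrix is
$$
A=\sum_i k_i(I-S_i)-\omega^2I=zI-k_0S_0-k_+S_+-k_-S_-. \tag{3}
$$

Let $\eta\in(0,1/2)$ be the absolute constant of Lemma 1 in Appendix A. In $(k,z)$-space take the following five segments:

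- three *frequency sweeps*, on which one $k_i$ equals $1$ and $|z|\le1-\eta$;
- two *stiffness transfers*, on which $z=0$, $k_0=1-\tau$, and either $k_+=\tau$ or $k_-=\tau$, with $0\le\tau\le1$.

Their union is connected. Fix a $1$-periodic $C^\infty$ curve $t\mapsto(k(t),z(t))$ whose image is this union, for example a closed walk that stops to infinite order at each corner. The curve does not depend on $p$. Substituting it in (3) defines $A(t)$.

**Theorem 1.** *For every odd prime $p$ and every $t$, the singular values of $A(t)$ lie in $[\eta,2]$. For every basis $\Phi$ of size $0<n<N$, at least*
$$
4\eta\min\{n,N-n\}
$$
*of the ordered eigenvalues of $\hat A_\Phi(t)$ take both signs on $[0,1]$. In particular, $\hat A_\Phi(t)$ is singular for some $t\in[0,1]$. The same conclusions hold for every continuous symmetric family $\tilde A(t)$ with $\|\tilde A(t)-\hat A_\Phi(t)\|\le\eta$ on $[0,1]$.*

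*Proof.* See Appendix B. ∎

**Remark 2.** The mass and spring element matrices are symmetric, so reweighting them gives a symmetric matrix. The last statement therefore covers every hyperreduced model that reproduces the reduced Jacobian to within $\eta$ on $[0,1]$. We make no claim about weights that change it by more.

### 3.2. Application: offline/online optimization

Let $h_0,\dots,h_{N-1}$ be an orthonormal basis of $\mathbb R^N$. For $\mu=(t,s)\in\mathbb R^2$, consider the regularized compliance problem
$$
A(t)u=b(s),\qquad b(s)=\sum_{l=0}^{N-1}\frac{\sin^l s}{l!}\,h_l,\qquad j(u,\mu)=b(s)^Tu+\frac\alpha2\|\mu\|^2. \tag{4}
$$

**Corollary 1.** *There is $\alpha>0$, independent of $p$, such that problem (4) has the following properties.*

(a) *$I\preceq\nabla^2f\preceq2\alpha I$ on $\mathbb R^2$.*

(b) *For each $1\le q\le N$ there are two bases of size at most $6q$ such that, at every $\mu$, one of them satisfies*
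$$
\sigma_{\min}(\hat A_\Phi(t))\ge\eta,\qquad \|u^\star(\mu)-\hat u_\Phi(\mu)\|\le\frac{2}{\eta\,q!}.
$$
*In particular, the Kolmogorov $12q$-width of the solution manifold is at most $2/(\eta\,q!)$.*

(c) *For every basis of size $0<n<N$, the Galerkin equations have no solution at some point of $[0,1]^2$. Over the points of this square where $\hat A_\Phi$ is invertible,*
$$
\sup\|u^\star-\hat u_\Phi\|=\infty,\qquad \inf\hat f_\Phi=-\infty.
$$

*Proof.* See Appendix B. ∎

**Remark 3.** The worst-case error of the best Galerkin basis is thus infinite at every size below $N$, despite the decay of the widths. Equal trial and test spaces are essential here. Minimizing the residual over $\operatorname{Ran}\Phi$ is quasi-optimal for (4) with constant $2/\eta$, in agreement with [11].

### 3.3. Nearly orthogonal systems

Two objections can be raised against the network. The constant $\eta$ is small, and the spurious resonances might affect only a narrow set of parameters. The next result answers both as far as stability is concerned. Its matrices are dense and are obtained by a probabilistic argument.

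**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are integers $d$ and $N_0$ with the following property. For each even $N\ge N_0$ there is a symmetric $N\times N$ matrix polynomial $A(\mu)$ of degree at most $d$ whose singular values lie in $[1-\varepsilon,1+\varepsilon]$ for all $\mu\in[0,1]$, and such that for every basis of size $0<n<N$:*

(a) *$\hat A_\Phi(\mu)$ is singular for some $\mu\in[0,1]$;*

(b) *$\sigma_{\min}(\hat A_\Phi(\mu))\le\varepsilon$ on a subset of $[0,1]$ of measure at least $1-\varepsilon$.*

*Proof.* See Appendix B. ∎

### 3.4. Systems with two affine terms

The network has four affine terms. With two, a bounded enrichment always suffices.

**Theorem 3.** *Let $\mathcal D$ be connected, and let $A(\mu)=\theta_1(\mu)A_1+\theta_2(\mu)A_2$ with symmetric $A_1,A_2$ and continuous $\theta_1,\theta_2$. Suppose the singular values of $A(\mu)$ lie in $[\beta,1]$ on $\mathcal D$, where $\beta>0$. Then every $n$-dimensional subspace lies in the range of a basis $\Phi$ of size at most $4n$ with*
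$$
\inf_{\mu\in\mathcal D}\sigma_{\min}(\hat A_\Phi(\mu))\ge c(\beta)>0,
$$
*where $c(\beta)$ depends only on $\beta$. If $A(\mu)=(1-\mu)A_1+\mu A_2$ and $\mathcal D=[0,1]$, then size $2n$ suffices, with $c(\beta)=\beta^7/2$.*

*Proof.* See Appendix B. ∎

**Remark 4.** The number of terms in Theorem 1 is therefore within one of the minimum for symmetric systems, and the degree in Theorem 2 cannot be one.

## 4. Globally convergent trust-region method using locally stable models

By Section 3, assumption (2) cannot always be arranged. A quadratic trust-region model, however, uses the ROM only at the current center. We first show that stability there still has to be enforced (Section 4.1), and then that enforcing it is enough (Section 4.2). We assume the following, which involves only the HDM.

**Assumption 1.** The domain is $\mathcal D=\mathbb R^{N_\mu}$, and:

- $r_e$, $j_e$ and $u^\star$ are twice continuously differentiable;
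- $f$ is bounded below and has bounded Hessian;
- $A(\mu)$ is symmetric with $\sigma_{\min}(A(\mu))\ge\beta>0$ for all $\mu$;
- at the points $(u^\star(\mu),\mu)$, the first and second derivatives of $r_e$, the derivative $\partial_uj_e$, and the second derivatives of $j_e$ are bounded uniformly in $\mu$.

Problem (4) satisfies Assumption 1.

### 4.1. Failure without stabilization

**Proposition 1.** *There is a problem satisfying Assumption 1, with $N=2$ and a constant orthogonal Jacobian, on which EQP/TR converges to a nonstationary point from an interval of starting points. Here the basis consists of the current primal and adjoint snapshots only, and the subproblems are solved exactly.*

*Proof.* Let $\chi$ be smooth and compactly supported, with $\chi(\mu)=\mu$ on $[-1,1]$. Take one element and
$$
A=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad b=\begin{pmatrix}\chi(\mu)\\1\end{pmatrix},\qquad j=b^Tu-2\chi(\mu)+\tfrac12\left(\mu+\tfrac12\right)^2 .
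$$
Then $u^\star=\lambda^\star=(1,\chi)^T$ and $f=\frac12(\mu+\frac12)^2$. At a center $\mu_k\in(0,1)$ the reduced space is spanned by $(1,\mu_k)^T$, which gives
$$
\hat f_\Phi(\mu)=f(\mu)+\frac{(\mu-\mu_k)^2}{2\mu_k},\qquad|\mu|\le1.
$$
With a volume tolerance smaller than the volume, the optimal weight lies in $(0,1]$, and it only multiplies $\hat f_\Phi$. The minimizer of $m_k$ is therefore $\mu_k/(2+2\mu_k)$.

Let $0<\mu_0<\min\{1,\Delta_0\}$. Since $\hat f_\Phi\ge f$ with equality at $\mu_k$, the reduction ratio is at least one. By induction, each model minimizer lies in the trust region and is accepted, and the radius never decreases. Hence $\mu_k\to0$, where $f'(0)=1/2$. ∎

This does not contradict [4, Theorem 2], whose assumptions on the reduced models exclude the example. It shows that they cannot simply be deleted.

### 4.2. Stabilization at the trust-region center

We change the model construction at $\mu_k$ in three ways.

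1. Replace the snapshot space $V$ by $P_+V+P_-V$, where $P_\pm$ are the projectors onto the positive and negative spectral subspaces of $A(\mu_k)$. Let $\Phi_k$ be a basis of this space, of size $n_k\le2\dim V$. This is the splitting used against spectral pollution in [13].
2. Set $\delta_{\mathtt{rp}}=0$, and use the solution branches through $y_k=\Phi_k^Tu^\star(\mu_k)$ for both the reduced and the hyperreduced equations.
3. With $\hat A_k=\Phi_k^TA(\mu_k)\Phi_k$ and $\tilde A_k=\partial_y\tilde r(y_k,\mu_k)$, require each entry of $\tilde A_k-\hat A_k$ to have modulus at most $\sigma_{\min}(\hat A_k)/(2n_k)$. These constraints are linear in $\rho$.

**Theorem 4.** *Under Assumption 1, the modified models are well defined. With tolerances satisfying (1), the modified method either reaches a stationary point of $f$ or generates centers with $\liminf_{k\to\infty}\|\nabla f(\mu_k)\|=0$. This holds for any choice of additional snapshots. Without them, $n_k\le4$.*

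*Proof.* Lemma 2(a) in Appendix A gives $\sigma_{\min}(\hat A_k)\ge\beta$. The range of $\Phi_k$ contains both current snapshots. Hence $y_k$ and $\hat\lambda_k=\Phi_k^T\lambda^\star(\mu_k)$ solve the reduced primal and adjoint equations, and the reduced gradient at $\mu_k$ equals $\nabla f(\mu_k)$.

The weights $\mathbf 1$ are feasible even with zero tolerances. So (1) can be met, and the optimal weights satisfy $\sum_e\rho_e\le N_{\mathtt e}$. It follows that the derivatives of $\tilde r$ and $\tilde j$ corresponding to those in Assumption 1 are bounded at $(y_k,\mu_k)$, uniformly in $k$.

Changes 2 and 3 give $\tilde r(y_k,\mu_k)=0$ and $\|\tilde A_k^{-1}\|\le2/\beta$. By the implicit function theorem, $\tilde f$ is well defined and twice continuously differentiable near $\mu_k$. Its adjoint $\tilde\lambda_k=\tilde A_k^{-T}\partial_y\tilde j^T$ and sensitivity $W_k=-\tilde A_k^{-1}\partial_\mu\tilde r$ are uniformly bounded. So is
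$$
\nabla^2m_k=\begin{pmatrix}W_k\\I\end{pmatrix}^{T}\nabla^2_{(y,\mu)}\big(\tilde j-\tilde\lambda_k^T\tilde r\big)\begin{pmatrix}W_k\\I\end{pmatrix}.
$$

The adjoint constraint gives $\|\tilde\lambda_k-\hat\lambda_k\|\le2\beta^{-1}\sqrt N\,\delta_{\mathtt{ra}}$. Together with the gradient constraint and (1), this yields
$$
\|\nabla m_k(\mu_k)-\nabla f(\mu_k)\|\le\sqrt{N_\mu}\,\delta_{\mathtt{ga}}+\frac{2\sqrt N}{\beta}\|\partial_\mu\tilde r\|\,\delta_{\mathtt{ra}}\le\xi\min\{\|\nabla m_k(\mu_k)\|,\Delta_k\},
$$
with $\xi$ independent of $k$. If $\nabla m_k(\mu_k)=0$ for some $k$, then $\mu_k$ is stationary. Otherwise we apply the trust-region theorem of [6], in the form recalled in [4, Section 4.1]. It states that this gradient condition, uniformly bounded Hessians of $f$ and $m_k$, and a lower bound on $f$ imply $\liminf_k\|\nabla f(\mu_k)\|=0$. ∎

**Remark 5.** For problem (4), strong convexity and the monotonicity of $f(\mu_k)$ make the whole sequence converge to the minimizer. On-the-fly bases of size at most four thus solve a problem on which every fixed Galerkin basis of size below $N$ has an unbounded objective. This compares basis sizes only. Applying $P_\pm$ is a full-order operation, and we make no claim about run time.

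## 5. Conclusion

Good conditioning of the unreduced system and fast decay of the Kolmogorov widths do not imply that any proper Galerkin subspace is well posed on the whole parameter domain. The lower bound $n=N$ is the largest possible, and it holds already for symmetric systems with one parameter. The global invertibility assumption of [4] therefore cannot be secured by enrichment in general. For symmetric Jacobians it can be replaced by stabilization at each trust-region center.

We have not settled three cases: symmetric systems with exactly three affine terms, Jacobians that are affine functions of several parameters on a convex domain, and discretizations of differential operators on Euclidean meshes.

## Appendix A. Auxiliary results

We use three published facts. Here $\|\cdot\|_F$ is the Frobenius norm.

**(F1) Expansion.** Let $g_1=\begin{pmatrix}1&2\\0&1\end{pmatrix}$ and $g_2=\begin{pmatrix}1&0\\2&1\end{pmatrix}$. The Cayley graphs of $\mathrm{SL}_2(\mathbb F_p)$ with these generators, over odd primes $p$, form an expander family. This follows from Selberg's theorem [18] and is also a case of [19, Theorem 1]. Equivalently, there is $\gamma\in(0,1]$, independent of $p$, such that
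$$
\max_{l=1,2}\|g_l\cdot v-v\|\ge\gamma\|v\|
$$
for every vector $v$ in every finite-dimensional orthogonal representation of $\mathrm{SL}_2(\mathbb F_p)$ without nonzero fixed vectors.

**(F2) Compressions of a random reflection** [20, 21]. Let $N$ be even, let $O$ be Haar distributed on $\mathrm{SO}(N)$, and set $S=O\operatorname{diag}(I_{N/2},-I_{N/2})O^T$. Let $\Phi$ be a deterministic basis of size $n\le N/2$. If $N\to\infty$ and $n/N\to a\in(0,1/2]$, the expected empirical eigenvalue distribution of $\Phi^TS\Phi$ converges weakly to the law with density
$$
\frac{\sqrt{(4a(1-a)-x^2)_+}}{2\pi a(1-x^2)}.
$$

**(F3) Concentration** [22, Chapter 5]. There is an absolute constant $c_0>0$ such that, for $N\ge4$ and every function $F$ on $\mathrm{SO}(N)$ that is $\ell$-Lipschitz in the Frobenius norm,
$$
\mathbb P(F\le\mathbb EF-\tau)\le\exp(-c_0N\tau^2/\ell^2),\qquad\tau>0.
$$

The first lemma applies the conjugation argument of [17] to the network and converts its conclusion into an eigenvalue count.

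**Lemma 1.** *Let $\eta=\gamma^2/512$. For every basis of size $0<n<N$ there is $i\in\{0,+,-\}$ such that $\Phi^TS_i\Phi$ has at least $4\eta\nu$ eigenvalues in $(-1+2\eta,1-2\eta)$, where $\nu=\min\{n,N-n\}$.*

*Proof.* The group $\mathrm{SL}_2(\mathbb F_p)$ acts doubly transitively on the masses by fractional linear maps. A nodal matrix commuting with this action is thus a combination of the identity and the all-ones matrix. On the zero-sum space, only scalars commute with the action. Consequently the conjugation action on traceless symmetric $N\times N$ matrices has no nonzero fixed vector.

Let $P=\Phi\Phi^T$ and $v=P-(n/N)I$, so that $\|v\|_F^2=n(N-n)/N\ge\nu/2$. The element $g_1$ acts as $\pi_+\pi_-:x\mapsto x+2$, and $g_2$ acts as $\pi_0\pi_+\pi_-\pi_0:x\mapsto x/(2x+1)$. By (F1) and the triangle inequality, some $i$ satisfies $\|S_iPS_i-P\|_F\ge\gamma\|v\|_F/4$.

Let $x_1,\dots,x_n\in[-1,1]$ be the eigenvalues of $\Phi^TS_i\Phi$. Then
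$$
\sum_l(1-x_l^2)=\tfrac12\|S_iPS_i-P\|_F^2\ge\frac{\gamma^2\nu}{64}=8\eta\nu.
$$
The summands lie in $[0,1]$. They are the eigenvalues of $\Phi^TS_i(I-P)S_i\Phi$, so at most $\nu$ of them are nonzero. Those not exceeding $4\eta$ contribute at most $4\eta\nu$. Hence at least $4\eta\nu$ of them exceed $4\eta$, and for these $|x_l|<\sqrt{1-4\eta}\le1-2\eta$. ∎

The second lemma is standard. Part (b) is a quantitative form of the inertia theorem [23].

**Lemma 2.** *Let $C$ be symmetric.*

(a) *Suppose $\mathbb R^N=X_+\oplus X_-$ and $\pm x^TCx\ge c\|x\|^2$ on $X_\pm$, with $c>0$. If $\operatorname{Ran}\Phi=V_+\oplus V_-$ with $V_\pm\subset X_\pm$, then $\sigma_{\min}(\Phi^TC\Phi)\ge c$. Every $n$-dimensional subspace lies in such a space of dimension at most $2n$.*

(b) *If $CT+T^TC\succeq aI$ with $a>0$, then the hypothesis of (a) holds with $c=a/(2\|T\|)$, where $X_\pm$ are the spectral subspaces of $T$ for the open right and left half-planes.*

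*Proof.* (a) For $v=v_++v_-\ne0$ take $w=v_+-v_-\neq0$. Then
$$
w^TCv\ge c(\|v_+\|^2+\|v_-\|^2)=\tfrac c2(\|v\|^2+\|w\|^2)\ge c\|v\|\|w\|.
$$
For the last claim, split each of $n$ spanning vectors into its two components.

(b) An eigenvector $x$ of $T$ with purely imaginary or zero eigenvalue would give $x^*(CT+T^TC)x=0$. Hence $\mathbb R^N=X_+\oplus X_-$. For $x\in X_+$, the curve $x(\tau)=e^{-\tau T}x$ tends to zero, so
$$
x^TCx=\int_0^\infty x(\tau)^T(CT+T^TC)x(\tau)\,d\tau\ge a\|x\|^2\int_0^\infty e^{-2\tau\|T\|}d\tau.
$$
For $X_-$, replace $(C,T)$ by $(-C,-T)$. ∎

## Appendix B. Proofs of the results of Section 3

### Proof of Theorem 1

From (3), $\|A\|\le2$. On a frequency sweep the eigenvalues of $A$ are among $z\pm1$, so $\sigma_{\min}(A)\ge\eta$.

The maps $\pi_0\pi_+:x\mapsto1/(1-x)$ and $\pi_0\pi_-:x\mapsto-1/(1+x)$ have order three. Thus $R=S_0S_\pm$ is orthogonal with $R^3=I$, and $R+R^T\succeq-I$. On a stiffness transfer,
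$$
A^2=\big((1-\tau)^2+\tau^2\big)I+\tau(1-\tau)(R+R^T)\succeq\big(1-3\tau(1-\tau)\big)I\succeq\tfrac14I.
$$
This proves the bounds on the singular values.

Given $\Phi$, choose $i$ by Lemma 1. On the corresponding sweep, $\hat A_\Phi=zI-\Phi^TS_i\Phi$. Each eigenvalue $x_l$ with $|x_l|<1-2\eta$ gives an ordered eigenvalue $z-x_l$ of $\hat A_\Phi$ that is below $-\eta$ at one end of the sweep and above $\eta$ at the other. By Weyl's inequality, both signs survive a symmetric perturbation of norm at most $\eta$. Ordered eigenvalues are continuous in $t$, so each of these vanishes somewhere. ∎

### Proof of Corollary 1

(a) The functions $A^{-1}$ and $b$ and their first two derivatives are bounded independently of $p$. So the Hessian of $b^TA^{-1}b$ has norm at most a constant $C_0$ independent of $p$. Take $\alpha=C_0+1$.

(b) The group $\Gamma_\pm$ generated by $S_0$ and $S_\pm$ has at most six elements. Put
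$$
V^\pm=\operatorname{span}\{gh_l: g\in\Gamma_\pm,\ l<q\}.
$$
At each $t$, one of $k_+$ and $k_-$ vanishes, so one of the spaces $V^\pm$ is invariant under $A(t)$. Its orthogonal projector $P$ commutes with the symmetric matrix $A(t)$. Hence $\sigma_{\min}(\hat A_\Phi)\ge\eta$ and
$$
\|u^\star-\hat u_\Phi\|=\|A^{-1}(I-P)b\|\le\frac1\eta\Big(\sum_{l\ge q}\frac1{(l!)^2}\Big)^{1/2}\le\frac2{\eta\,q!}.
$$
The width bound follows by using $V^++V^-$.

(c) Choose $i$ by Lemma 1, and let $(x_l,y_l)$ be orthonormal eigenpairs of $\Phi^TS_i\Phi$ with $|x_1|<1-2\eta$. Since $\Phi y_1\ne0$, the function $(\Phi y_1)^Tb(s)$ is a nonzero polynomial in $\sin s$. Fix $s\in[0,1]$ where it does not vanish, and put $w_l=(\Phi y_l)^Tb(s)$. On the $i$th sweep the Galerkin equations are inconsistent at $z=x_1$. For $z\notin\{x_l\}$,
$$
\|\hat u_\Phi\|^2=\sum_l\frac{w_l^2}{(z-x_l)^2},\qquad \hat f_\Phi=\sum_l\frac{w_l^2}{z-x_l}+\frac\alpha2\|\mu\|^2.
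$$
Let $z\uparrow x_1$ with $t\in[0,1]$. The first expression tends to $+\infty$ and the second to $-\infty$, while $u^\star$ stays bounded. ∎

### Proof of Theorem 2

Put $\delta=\varepsilon/6$ and $\psi(x)=\max\{0,1-|x|/\delta\}$.

*Step 1: one basis and one random reflection.* Fix a basis of size $1\le n\le N/2$. With $S$ as in (F2), let $F(O)=\operatorname{tr}\psi(\Phi^TS\Phi)$. Its distribution depends only on $n$ and $N$.

We claim that $\mathbb EF\ge c_1n$ for some $c_1=c_1(\delta)>0$ and all large $N$, uniformly in $n$. Otherwise there is a sequence with $N\to\infty$, $n/N\to a\in[0,1/2]$ and $\mathbb EF/n\to0$. For $a>0$ this contradicts (F2), because the limiting density is positive near zero. For $a=0$, use $\mathbb ES_{11}^2=2/(N+2)$ and $\mathbb ES_{12}^2\le1/(N-1)$. These give $\mathbb E\|\Phi^TS\Phi\|_F^2\le2n^2/N$, and so
$$
\mathbb EF/n\ge1-\delta^{-1}\sqrt{2n/N}\to1.
$$
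This is again a contradiction, and the claim follows.

By the Hoffman–Wielandt inequality, $F$ is Lipschitz with constant $2\sqrt n/\delta$. Thus (F3) gives $c_2=c_2(\delta)>0$ such that
$$
\mathbb P\big(\Phi^TS\Phi\text{ has no eigenvalue in }(-\delta,\delta)\big)=\mathbb P(F=0)\le e^{-c_2nN}. \tag{5}
$$

*Step 2: all bases at once.* By volume comparison, the bases of size $n$ have a $\delta/2$-net in the spectral norm with at most $(1+4/\delta)^{nN}$ members. Choose $L\ge2$ with $c_2\varepsilon L/2\ge1+\log(1+4/\delta)$. Draw independent $O_1,\dots,O_L$, with corresponding reflections $S_1,\dots,S_L$.

For a fixed net member, the event in (5) occurs for at least $\varepsilon L/2$ indices with probability at most $2^Le^{-c_2nN\varepsilon L/2}$. Summing over the nets for all $n\le N/2$ gives at most $2^L\sum_{n\ge1}e^{-nN}$, which is less than one for large $N$. Fix an outcome outside all these events. Passing from a basis to a nearest net member changes $\Phi^TS_i\Phi$ by at most $\delta$. Hence every basis with $n\le N/2$ satisfies
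$$
\Phi^TS_i\Phi\text{ has an eigenvalue in }(-2\delta,2\delta)\text{ for more than }(1-\varepsilon/2)L\text{ indices }i. \tag{6}
$$

If $N/2<n<N$, let $\Psi$ be a basis of $(\operatorname{Ran}\Phi)^\perp$ and put $B=\Psi^TS_i\Phi$. Since $S_i^2=I$,
$$
(\Phi^TS_i\Phi)^2=I-B^TB,\qquad(\Psi^TS_i\Psi)^2=I-BB^T.
$$
The two compressions therefore have the same eigenvalue moduli below one, and (6) passes from $\Psi$ to $\Phi$.

*Step 3: the path.* Divide $[0,1]$ into $L$ intervals of length $(1-\varepsilon/2)/L$, separated by $L-1$ equal gaps. On the $i$th interval set $A_0=S_i+zI$, where $z$ runs at constant speed through $0,3\delta,-3\delta,0$. On the following gap use $e^{\tau\Omega_i}S_ie^{-\tau\Omega_i}$, with $\tau$ increasing linearly from $0$ to $1$. Here $\Omega_i$ is skew-symmetric with $e^{\Omega_i}=O_{i+1}O_i^T$ and $\|\Omega_i\|\le\pi$.

The path $A_0$ is symmetric, its singular values lie within $3\delta$ of one, and it has a Lipschitz bound $\ell$ depending only on $\varepsilon$. Its Bernstein polynomial $A$ of degree $d$ is symmetric and satisfies $\|A-A_0\|\le\ell/(2\sqrt d)$. Choose $d$ so that this is at most $\delta$. The singular values of $A$ then lie within $4\delta\le\varepsilon$ of one.

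On each interval whose index satisfies (6), some ordered eigenvalue of $\hat A_\Phi$ stays within $\delta$ of $x+z$, where $|x|<2\delta$. It is positive at $z=3\delta$ and negative at $z=-3\delta$, which proves (a). Its modulus is at most $6\delta=\varepsilon$ throughout the interval. These intervals have total length at least $(1-\varepsilon/2)^2\ge1-\varepsilon$, which proves (b). ∎

### Proof of Theorem 3

*Step 1: a segment.* Let $A(\mu)=(1-\mu)A_1+\mu A_2$ on $[0,1]$, and put $M=A_1^{-1}A_2$. For real $s$, the matrix $K_s=(A_2+s^2A_1)^{-1}$ has norm at most $1/(\beta(1+s^2))$. So $M$ has no eigenvalue in $(-\infty,0]$, and its principal square root $R$ has spectrum in the open right half-plane. With $G=A_1R$, the integral formula for the square root gives
$$
R=\frac2\pi\int_0^\infty K_sA_2\,ds,\qquad G^{-1}=\frac2\pi\int_0^\infty K_s\,ds.
$$
Hence $G$ is symmetric and $\|R\|,\|G^{-1}\|\le1/\beta$. Transposing $A_1=GR^{-1}$ and $A_2=GR$ gives $A_1=R^{-T}G$ and $A_2=R^TG$.

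Let $H=\int_0^\infty e^{-\tau R^T}e^{-\tau R}d\tau$, so that $R^TH+HR=I$. From $(R+\mathrm isI)^{-1}=(R-\mathrm isI)K_sA_1$ we obtain
$$
\|(R+\mathrm isI)^{-1}\|^2\le\frac{2}{\beta^4(1+s^2)}.
$$
Plancherel's theorem then gives $\|H\|\le\beta^{-4}$. The matrix $T=G^{-1}H$ has norm at most $\beta^{-5}$, and
$$
A_2T+T^TA_2=I,\qquad A_1T+T^TA_1=R^{-T}R^{-1}\succeq\beta^2I.
$$
By convexity, $A(\mu)T+T^TA(\mu)\succeq\beta^2I$ on $[0,1]$. Lemma 2 applies with subspaces $X_\pm$ independent of $\mu$. It gives size $2n$ and the constant $\beta^7/2$.

*Step 2: a circle.* Suppose $B(\phi)=\cos\phi\,A_1+\sin\phi\,A_2$ has singular values in $[\beta,1]$ for all $\phi$. In this step, "bounded" means bounded in terms of $\beta$ alone.

The matrix $M=A_1^{-1}A_2$ has no real eigenvalue. Define the bounded real matrix
$$
J=\frac1\pi\int_0^\pi B(\phi)^{-1}B'(\phi)\,d\phi.
$$
It equals $h(M)$, where $h(m)=\frac1\pi\int_0^\pi\partial_\phi\log(\cos\phi+m\sin\phi)\,d\phi=\pm\mathrm i$ for $\pm\operatorname{Im}m>0$. Thus $J$ is a real polynomial in $M$ with $J^2=-I$, and $R=-JM$ has spectrum in the open right half-plane. Note that $A_1$ times any real polynomial in $M$ is symmetric.

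Put
$$
E(\phi)=\cos\phi\,I-\sin\phi\,J,\qquad G=\tfrac12A_1(I+R),\qquad Z=(I+R)^{-1}(I-R).
$$
The spectral radius of $Z$ is less than one. Expanding with $M=JR$ gives
$$
C(\phi):=B(\phi)E(\phi)=G(I+W)=(I+W)^TG,\qquad W=E(2\phi)Z.
$$
Both $C(\phi)$ and its inverse are bounded.

Let $H_0=I+J^TJ$ and $H=\sum_{l\ge0}(Z^l)^TH_0Z^l$. The matrices $E(\phi)$ commute with $Z$ and satisfy $E^TH_0E=H_0$, so $H-W^THW=H_0$. Write $\langle\cdot\rangle$ for the average over $\phi\in[0,\pi]$. Since $\langle E(2l\phi)\rangle=0$ for integers $l\ne0$, the Neumann series of $(I+W)^{-1}$ gives
$$
G=\langle C\rangle,\qquad G^{-1}=\langle C^{-1}\rangle,\qquad H=\big\langle(I+W)^{-T}H_0(I+W)^{-1}\big\rangle.
$$
As $(I+W)^{-1}=C^{-1}G$, the matrix $T=G^{-1}H$ is bounded. Moreover,
$$
CT+T^TC=(H-W^THW)+(I+W)^TH(I+W)\succeq I.
$$

By Lemma 2(b), all $C(\phi)$ are uniformly positive on one subspace $X_+$ and negative on a complement. Since $J^TCJ=-C$, we have $\dim X_+=N/2$, and all $C(\phi)$ are uniformly negative on $JX_+$. In particular, $\mathbb R^N=X_+\oplus JX_+$.

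Write each of $n$ spanning vectors of the given subspace as $x+Jx'$ with $x,x'\in X_+$. Let $Y$ be the span of these components, and put $V=Y\oplus JY$, so that $\dim V\le4n$. Lemma 2(a) bounds the inverse of the compression of $C(\phi)$ to $V$. The bounded matrix $E(\phi)$ maps $V$ onto itself, so the inverse of the compression of $B(\phi)$ is bounded too.

*Step 3: the general case.* If $A_1$ and $A_2$ are linearly dependent, all $A(\mu)$ are multiples of one matrix, and Lemma 2(a) applies to its spectral subspaces. Otherwise, John's ellipsoid theorem lets us change the basis of their span so that
$$
|\theta|/\sqrt2\le\|\theta_1A_1+\theta_2A_2\|\le|\theta|\qquad\text{for all }\theta\in\mathbb R^2.
$$
Then $\beta\le|\theta(\mu)|\le\sqrt2$. The closure of the set of directions $\theta(\mu)/|\theta(\mu)|$ is an arc or the whole circle. On it, $\sigma_{\min}(B(\phi))\ge\beta_1:=\beta/\sqrt2$.

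If this set has length at most $\pi-\beta_1$, the matrices on its chord have singular values in $[\beta_1\sin(\beta_1/2),1]$, and Step 1 applies to the chord. Otherwise every direction lies within $\beta_1/2$ of the set or its antipode. Since $B$ is $1$-Lipschitz, Step 2 then applies with $\beta_1/2$ in place of $\beta$. In both cases each $A(\mu)$ is a multiple, by a factor of at least $\beta$, of a matrix that has been stabilized. ∎
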